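# Minimax Regret of Sequential Price Competition Under $s$-Concave Discrete-Choice Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ sellers who post public prices for $T$ periods and observe only their own sales. Demand comes from utility-maximizing consumers whose values have an unknown, arbitrarily correlated distribution, and each seller's demand is $s$-concave in its own price. We assume no index structure, no contraction property and no uniqueness of equilibrium. For twice differentiable demand and $s>-1$, we give a decentralized policy under which every seller has dynamic regret $\widetilde O(T^{2/3})$. The number of sellers affects only constants and logarithms. We prove that the exponent $2/3$ is optimal once $N$ exceeds an absolute constant, even if demand is concave and a planner pools all the data. We also show that $\widetilde\Theta(\varepsilon^{-3})$ periods are then necessary and sufficient to find $\varepsilon$-Nash prices. The corresponding rates for a monopolist are $\sqrt T$ and $\varepsilon^{-2}$. Competition therefore has a polynomial statistical cost, but its exponent stops growing as sellers are added.

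## 1 Introduction

A seller who learns demand while its rivals do the same is aiming at a moving target. Bracale, Banerjee, Shi and Sun (2025a) showed that shape constraints can replace a parametric model in this problem. They take the mean demand of seller $i$ to be $\lambda_i(\mathbf p)=\psi_i(\langle\boldsymbol\theta_i,\mathbf p\rangle)$, with an unknown increasing $s$-concave link. Assuming that the best-response map is a contraction, they obtain regret $\widetilde O(T^{5/7})$.

Their aim is to accommodate realistic nonlinear demand, and the single-index form is an obstacle to it. If consumers maximize value minus price, then $\partial_j\lambda_i=\partial_i\lambda_j$. For single-index demand this reads
$$\theta_{ij}\,\psi_i'(\langle\boldsymbol\theta_i,\mathbf p\rangle)=\theta_{ji}\,\psi_j'(\langle\boldsymbol\theta_j,\mathbf p\rangle).$$
When $\theta_{ij}\ne0$ and the two index vectors are not parallel, $\psi_i$ must be affine over the price range. The usual nonlinear models, including logit and probit, are thus excluded. Contraction is a second restriction, since it does not follow from $s$-concavity.

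Removing both assumptions leaves $N$ unknown functions of $N$ variables and a fixed-point problem with no stability. One would expect the regret exponent to approach $1$ as $N$ grows. We show that it equals $2/3$ for all sufficiently large $N$.

**The Role of Shape Constraints.** Two constraints work together. Utility maximization makes demand a sum of multivariate survival functions, so it can be described to accuracy $\varepsilon$ with $\widetilde O(1/\varepsilon)$ bits. Own-price $s$-concavity lets a seller test a proposed price with a few trials and learn in which direction it is wrong. Our policy extracts one bit of the description from each failed test. A test lasts $\widetilde O(\varepsilon^{-2})$ periods and causes regret $\widetilde O(\varepsilon^{-1})$. The total regret is $\widetilde O(\varepsilon^{-2}+\varepsilon T)$, which gives $T^{2/3}$.

## 2 Related Literature and Contributions

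**Sequential Price Competition with Demand Learning.** Regret $\widetilde O(\sqrt T)$ is known under contraction for linear demand (Li et al., 2024) and for single-index demand with a known link (Bracale et al., 2025b). Goyal et al. (2023) treat multinomial logit demand. Yang et al. (2024) and Light and Wang (2026) allow nonparametric demand under stability conditions. To our knowledge, the minimax rate for general discrete-choice demand was not known.

**$s$-Concavity and Discrete Choice.** Caplin and Nalebuff (1991) derived $s$-concavity of demand from concavity properties of the distribution of tastes, and used it to prove that an equilibrium exists. For one seller, $(-1)$-concavity is Myerson's regularity condition. It yields sample complexity $\widetilde\Theta(\varepsilon^{-2})$ (Paes Leme et al., 2023) and regret $\widetilde O(\sqrt T)$ (Singla and Wang, 2024). The $T^{2/3}$ lower bound of Kleinberg and Leighton (2003) uses irregular demand, so it does not apply here.

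**Learning Multivariate Distribution Functions.** The closest statistical result is due to Castiglioni, Lunghi and Marchesi (2026). They learn a distribution function in any fixed dimension from $\widetilde O(\varepsilon^{-3})$ one-bit queries. From this they deduce regret $\widetilde O(T^{3/4})$ for a single intermediary. Our covering bound rests on the same dyadic-box idea, which is classical in range searching. Our policy avoids learning demand everywhere. It combines the halving algorithm (Littlestone, 1988) with the testing of conjectured equilibria, in the spirit of Foster and Young (2003).

**Complexity of Fixed Points.** Encoding paths in a Brouwer map goes back to Hirsch, Papadimitriou and Vavasis (1989). Using players as arithmetic gates is the approach of Daskalakis, Goldberg and Papadimitriou (2009). Our lower bound uses both ideas, and starts from a combinatorial result of Göös and Rubinstein (2018). The new difficulty is that all payoffs must come from a single consumer population of mass one.

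### 2.1 Summary of Key Contributions

**A policy for general discrete-choice demand.** Every seller attains regret $\widetilde O(T^{2/3})$ without sharing sales data or knowing $s$. Products may be substitutes or complements (Theorem 5.3 and Corollary 5.4).

**A matching lower bound.** No policy improves the exponent, even for substitutes with smooth concave demand (Theorem 5.5).

**Nonsmooth demand and large markets.** The $\widetilde O(\varepsilon^{-3})$ sample bound needs only Lipschitz demand and $s\ge-1$. For smooth demand from unit-demand consumers, we also obtain regret $\widetilde O(NT^{3/4})$ with a fixed power of the logarithm.

**General Notation.** We write $\Pi_I$ for projection onto $I$ and $a_+=\max(a,0)$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, $\widetilde O$ hides logarithmic factors and treats $N$ and the constants in the assumptions as fixed.

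## 3 Problem Formulation

We use the interaction protocol and benchmark of Bracale et al. (2025a). In period $t$, the sellers $i\in\mathcal N=\{1,\dots,N\}$ simultaneously choose prices $p_i^{(t)}\in\mathcal P_i=[\underline p_i,\bar p_i]\subset[0,1]$. The vector $\mathbf p^{(t)}\in\mathcal P=\prod_i\mathcal P_i$ becomes public. Seller $i$ privately observes $y_i^{(t)}$. Given the past and $\mathbf p^{(t)}$, the error $y_i^{(t)}-\lambda_i(\mathbf p^{(t)})$ is centered and $1$-sub-Gaussian.

Consumers choose from a known menu $\mathcal M$ of $M$ subsets of $\mathcal N$, which includes $\emptyset$ and may contain every subset. A consumer's values $(V_S)_{S\in\mathcal M}$ have an unknown joint law, with $V_\emptyset=0$. She buys the bundle maximizing $V_S-p(S)$, where $p(S)=\sum_{j\in S}p_j$. Ties are broken in a fixed order. Then
$$\lambda_i(\mathbf p)=\mathbb P(\text{the chosen bundle contains } i),$$
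which is nonincreasing in $p_i$. The market is *unit-demand* if $\mathcal M=\{\emptyset,\{1\},\dots,\{N\}\}$.

**Individual Regret.** Let $\operatorname{rev}_i(q\mid\mathbf p_{-i})=q\lambda_i(q,\mathbf p_{-i})$, and define
$$\operatorname{gap}_i(\mathbf p)=\max_{q\in\mathcal P_i}\operatorname{rev}_i(q\mid\mathbf p_{-i})-\operatorname{rev}_i(p_i\mid\mathbf p_{-i}),\qquad \operatorname{Reg}_i(T)=\mathbb E\sum_{t=1}^T\operatorname{gap}_i(\mathbf p^{(t)}).$$

**Nash Equilibrium (NE).** A vector $\mathbf p$ is an $\varepsilon$-NE if $\operatorname{gap}_i(\mathbf p)\le\varepsilon$ for every $i$. It is an NE if this holds with $\varepsilon=0$.

### 3.1 Main Assumptions

A function $\lambda\ge0$ is $s$-concave if
$$\lambda((1-t)q_0+tq_1)\ge\big((1-t)\lambda(q_0)^s+t\lambda(q_1)^s\big)^{1/s}$$
whenever $t\in[0,1]$ and $\lambda(q_0),\lambda(q_1)>0$. At $s=0$ the right side is the geometric mean. The condition weakens as $s$ decreases.

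**Assumption 3.1.** Each $\lambda_i$ is $L$-Lipschitz on $\mathcal P$ in the supremum norm, with $L$ known. For some $s\ge-1$, every $\lambda_i(\cdot,\mathbf p_{-i})$ is $s$-concave.

The next two assumptions improve the regret bound. The policy does not use their constants.

**Assumption 3.2.** We have $s>-1$, and $\max_q\operatorname{rev}_i(q\mid\mathbf p_{-i})\ge r_0>0$ for all $i$ and $\mathbf p_{-i}$.

**Assumption 3.3.** Each $\lambda_i$ is $\mathrm C^2$, and $|\partial_i\partial_j\operatorname{rev}_i|\le B$ for $j\ne i$.

In a unit-demand market whose values have a log-concave density, Prékopa's theorem gives $s=0$. All three assumptions therefore hold for logit and for probit with any nonsingular covariance. They also hold for mixed logit with Gaussian coefficients on non-price attributes.

**Proposition 3.4.** *Let Assumption 3.1 hold. Fix $i$ and $\mathbf p_{-i}$, and let $q^*$ maximize $r(q)=\operatorname{rev}_i(q\mid\mathbf p_{-i})$.*

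1. *The function $z\mapsto1/r(1/z)$ is convex on the interval where $r(1/z)>0$. Consequently $r$ is quasi-concave, and an NE exists.*
2. *Under Assumption 3.2, $r(q^*)-r(q)\ge\mu(q-q^*)^2$, where $\mu=(1+\min(s,0))\,r_0/5$.*

The proof is in Appendix A.

## 4 Proposed Algorithm

Fix an accuracy $\varepsilon=2^{-\bar\ell}$ with integer $\bar\ell\ge1$, and a failure probability $\alpha\in(0,1)$. Put
$$J=\lceil\log_2(6(1+L)/\varepsilon)\rceil,\qquad R=J+\lceil\log_2N\rceil+2.$$
Call a map $h:\mathcal P_{-i}\to\mathcal P_i$ *accurate* if $\operatorname{gap}_i(h(\mathbf p_{-i}),\mathbf p_{-i})\le\varepsilon$ for all $\mathbf p_{-i}$. The sellers begin with public lists of possible reaction maps, constructed in Appendix B.

**Lemma 4.1.** *There are finite sets $\mathcal H_i$ of continuous maps $\mathcal P_{-i}\to\mathcal P_i$, depending only on $(\mathcal P,\mathcal M,L,\varepsilon)$, that contain an accurate map for every market satisfying Assumption 3.1. They can be chosen with*
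$$\log_2|\mathcal H_i|\le4M^3R^{2M-1}/\varepsilon.$$
*For unit-demand markets, they can alternatively be chosen with $\log_2|\mathcal H_i|\le8N^2R^2/\varepsilon^2$.*

Seller $i$ tests a price $p$ against the *trial prices*
$$Q_i(p)=\{\max(2^{-k}\bar p_i,\underline p_i):0\le k\le J\}\ \cup\ \{q\in\mathcal P_i:1/q=1/p\pm2^k,\ |k|\le J\}.$$
Here $k$ is an integer, $p$ itself is omitted, and the second set is empty if $p=0$. Thus $|Q_i(p)|\le5J+3$. Using the initial lists, define
$$K=1+\sum_i\log_2|\mathcal H_i|,\quad \Lambda=\log\frac{2KN\bar\ell(5J+4)}{\alpha},\quad \Delta_\ell=2^{-\ell},\quad n_\ell=\lceil8\Lambda\Delta_\ell^{-2}\rceil.$$
The median of $k$ numbers will mean the $\lceil k/2\rceil$-th smallest.

**Algorithm 1: MED-TE (Median Equilibrium, Test and Eliminate).**

1. **Propose.** Using a common selection rule, the sellers compute a vector $\mathbf p$ with
$$p_i=\operatorname{median}\{h(\mathbf p_{-i}):h\in\mathcal H_i\}\quad\text{for all } i.$$
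All prices in every $Q_i(p_i)$ are declared active.

2. **Test.** For $\ell=1,\dots,\bar\ell$:

   (a) The sellers take turns. During the turn of seller $i$, the others post $\mathbf p_{-i}$. Seller $i$ posts $p_i$ for a block of $n_\ell$ periods. It then devotes $n_\ell$ periods to each $q\in Q_i(p_i)$, posting $q$ if it is active and $p_i$ otherwise. For active $q$, let $d_i(q)$ be the average revenue in its block minus the average in the first block. Seller $i$ deactivates $q$ if $d_i(q)<-\Delta_\ell$.

   (b) For one period, each seller posts an active $q$ with $d_i(q)>2\Delta_\ell$ if it has one, and posts $p_i$ otherwise.

   (c) If seller $i$ moved up, everyone deletes from $\mathcal H_i$ the maps with $h(\mathbf p_{-i})\le p_i$. If it moved down, they delete those with $h(\mathbf p_{-i})\ge p_i$. If a list is now empty, go to Step 3. Otherwise, if anyone moved, return to Step 1.

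3. **Commit.** Post $\mathbf p$ in all remaining periods.

A median of continuous functions is continuous, so Step 1 has a solution by Brouwer's theorem. The schedule depends only on posted prices. All that a seller uses from a rival's test is the direction of the rival's move in Step 2(b).

## 5 Regret Analysis

### 5.1 Testing a Proposed Price Vector

The first lemma says that the trial prices detect a gap. The second bounds the loss that one seller's trial causes for all sellers. Both are proved in Appendix C.

**Lemma 5.1.** *Under Assumption 3.1, if $\operatorname{gap}_i(\mathbf p)>\varepsilon$, then some $q\in Q_i(p_i)$ raises the revenue of seller $i$ by at least $\operatorname{gap}_i(\mathbf p)/5$.*

**Lemma 5.2.** *Let Assumptions 3.1 and 3.2 hold. Suppose that $\mathbf p$ is a $\Delta$-NE and that $\mathbf p'=(q,\mathbf p_{-i})$ has $\operatorname{gap}_i(\mathbf p')\le\Delta$. Then $\operatorname{gap}_j(\mathbf p')\le\Delta+4L\sqrt{\Delta/\mu}$ for every $j$. If Assumption 3.3 also holds, then $\operatorname{gap}_j(\mathbf p')\le(1+B/\mu)^2\Delta$.*

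### 5.2 Convergence to Approximate Equilibrium and Individual Regret Bounds

Set $\kappa=1$ if all three assumptions hold, $\kappa=1/2$ under Assumptions 3.1 and 3.2, and $\kappa=0$ under Assumption 3.1 alone.

**Theorem 5.3.** *Let Assumption 3.1 hold, and let all sellers use Algorithm 1.*

1. ***Approximate equilibrium.*** *With probability at least $1-\alpha$, they commit to a $15\varepsilon$-NE within $O(KNJ\Lambda\varepsilon^{-2})$ periods.*
2. ***Individual regret.*** *For every $i$ and $T$,*
$$\operatorname{Reg}_i(T)\le CKNJ\Lambda\,\varepsilon^{\kappa-2}+15\varepsilon T+\alpha T.$$

*The constant $C$ depends only on $B/\mu$ when $\kappa=1$, only on $L/\sqrt\mu$ when $\kappa=1/2$, and is absolute when $\kappa=0$.*

**Corollary 5.4.** *For every fixed $N$, Assumption 3.1 suffices to find an $\varepsilon$-NE with high probability in $\widetilde O(\varepsilon^{-3})$ periods. With $\alpha=1/T$ and $\varepsilon\asymp T^{-1/(4-\kappa)}$,*
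$$\operatorname{Reg}_i(T)=\begin{cases}\widetilde O(T^{2/3})&\text{under Assumptions 3.1–3.3},\\ \widetilde O(T^{5/7})&\text{under Assumptions 3.1–3.2},\\ \widetilde O(T^{3/4})&\text{under Assumption 3.1}.\end{cases}$$
*For unit-demand markets under Assumptions 3.1–3.3, the alternative lists give $\operatorname{Reg}_i(T)=\widetilde O(NT^{3/4})$. This last bound hides only a function of $B/\mu$ and a fixed power of $\log(NT(2+L))$.*

The proofs are in Appendix D.

### 5.3 A Matching Lower Bound

For the lower bound, one consumer arrives in each period. We allow a planner to set all prices and to observe her choice. This includes every decentralized policy.

**Theorem 5.5.** *There is an absolute constant $N_0$ with the following property. For every $N\ge N_0$ and $s>-1$, there are a price box $\mathcal P$ and constants $L,r_0,B,C$ for which both statements below hold. Here $\mathcal C$ is the class of unit-demand markets that satisfy Assumptions 3.1–3.3 with these constants and have demand concave in own price.*

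1. *For small $\varepsilon$, a procedure that returns an $\varepsilon$-NE with probability at least $9/10$ in every market of $\mathcal C$ needs at least $\varepsilon^{-3}/\log^C(1/\varepsilon)$ periods.*
2. *For large $T$, every policy satisfies*
$$\sup_{\mathcal C}\ \max_i\operatorname{Reg}_i(T)\ge T^{2/3}/\log^CT.$$

Together with Corollary 5.4, this shows that **the minimax regret is $\widetilde\Theta(T^{2/3})$ for every $N\ge N_0$.**

The proof, in Appendices E and F, hides a directed graph with about $1/\varepsilon$ edges in the consumer population. Each edge changes demand by $O(\varepsilon)$, and only boundedly many edges affect demand at any given price vector. Every $\varepsilon$-NE reveals a vertex whose in-degree and out-degree do not balance. Finding such a vertex requires about $\varepsilon^{-2}$ observations for each of about $1/\varepsilon$ disjoint sets of edges.

Algorithm 1 is not computationally efficient. The next result, proved in Appendix G, shows that a computational obstacle remains even when demand is known.

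**Proposition 5.6.** *For some $c>0$, finding a $(c/N)$-NE is PPAD-hard for unit-demand markets whose demands are concave in own price and given in closed form.*

## 6 Future Research Directions

The constant $N_0$ in our proof is large and not explicit. The smallest market in which the exponent $2/3$ appears remains to be determined. We also do not know whether the exponents $5/7$ and $3/4$ in Corollary 5.4 are optimal, or whether a log-concave density of values allows a faster rate. Finally, as in Bracale et al. (2025a), all sellers follow the same policy, and we do not study their incentives to abandon it.

---

# Appendix

## A Proof of Proposition 3.4

Write $\lambda=\lambda_i(\cdot,\mathbf p_{-i})$. Since $\lambda$ is nonincreasing, the set where $r>0$ is an interval. On it, $1/\lambda$ is convex. Its perspective $z\cdot(1/\lambda)(1/z)=1/r(1/z)$ is therefore convex, so the superlevel sets of $r$ are intervals. Continuous payoffs that are quasi-concave in own action admit an NE on $\mathcal P$, by Kakutani's theorem.

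For part 2, first let $s=-\sigma$ with $0<\sigma<1$, and put $r^*=r(q^*)$. The claim is immediate if $r(q)=0$, so assume $r(q)>0$. The convex function $\phi=\lambda^{-\sigma}$ satisfies $\phi(t)\ge(t/r^*)^\sigma$, with equality at $q^*$. Let $\bar q=(q+q^*)/2$ and $a=(1-\sigma)(q-q^*)^2/4\le1/4$. Since $t^\sigma$ is $\sigma(1-\sigma)$-strongly concave on $(0,1]$,
$$(r^*)^\sigma\phi(q)\ge(r^*)^\sigma\big(2\phi(\bar q)-\phi(q^*)\big)\ge2\bar q^\sigma-(q^*)^\sigma\ge q^\sigma+\sigma a.$$
Dividing by $q^\sigma\le1$ gives $r^*/r(q)\ge(1+\sigma a)^{1/\sigma}\ge1+a$. Hence
$$r^*-r(q)\ge\frac{r^*a}{1+a}\ge\frac{(1-\sigma)r_0}{5}(q-q^*)^2.$$
If $s\ge0$, this holds for every $\sigma\in(0,1)$, and we let $\sigma\to0$. ∎

## B Proof of Lemma 4.1

Let $\mathcal G_j=\mathcal P_j\cap(\underline p_j+2^{-J}\mathbb Z)$ and $\mathcal G=\prod_j\mathcal G_j$. We first construct a small family of arrays, one of which approximates $\lambda_i$ on $\mathcal G$ within $\varepsilon/4$.

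**Reduction to orthants.** Fix a bundle $S$. For $S'\ne S$, the difference $p(S)-p(S')$ takes at most $N2^J+1$ values on $\mathcal G$. Let $X_{S'}$ count those values at which the consumer ranks $S$ above $S'$. Let $t_{S'}(\mathbf p)$ be the rank of $p(S)-p(S')$ among all the values, in increasing order. Then $S$ is chosen exactly when $X\ge t(\mathbf p)$ coordinatewise. The vector $X$ lies in $\{0,\dots,2^{R-1}-1\}^{M-1}$.

**First bound.** This cube has fewer than $2^{R(M-1)}$ dyadic boxes. Each point lies in $R^{M-1}$ of them, and each upper orthant is a disjoint union of at most $R^{M-1}$ of them.

Round the probability of every dyadic box down to a multiple of $\omega=\varepsilon/(4MR^{M-1})$. The rounded values determine all orthant probabilities within $\varepsilon/(4M)$. They sum to at most $R^{M-1}$, so they are specified by a list of at most $R^{M-1}/\omega$ boxes, with repetitions. This takes at most $4M^2R^{2M-1}/\varepsilon$ bits. Summing over the bundles that contain $i$ gives error at most $\varepsilon/4$ and the stated count.

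**Second bound.** In a unit-demand market only $S=\{i\}$ matters. Draw $k=8NR/\varepsilon^2$ copies of $X$. By Hoeffding's inequality, their empirical law errs by more than $\varepsilon/4$ somewhere on $\mathcal G$ with probability at most $2|\mathcal G|e^{-k\varepsilon^2/8}<1$. Thus some list of $k$ points works, and it takes at most $kNR$ bits.

**From arrays to reaction maps.** For each array $\widehat\lambda$ and each $\mathbf g\in\mathcal G_{-i}$, let $h(\mathbf g)$ maximize $q\widehat\lambda(q,\mathbf g)$ over $q\in\mathcal G_i$. Extend $h$ by multilinear interpolation, keeping it constant in a coordinate beyond the last grid point. These maps form $\mathcal H_i$.

Suppose $\widehat\lambda$ is within $\varepsilon/4$ of $\lambda_i$. Revenue is $(1+L)$-Lipschitz in own price, so
$$\operatorname{gap}_i(h(\mathbf g),\mathbf g)\le\varepsilon/2+(1+L)2^{-J}.$$
If $\|\mathbf p_{-i}-\mathbf g\|_\infty\le2^{-J}$, replacing the rivals' prices $\mathbf g$ by $\mathbf p_{-i}$ adds at most $2L2^{-J}$. The total is at most $\varepsilon$. Hence $h(\mathbf p_{-i})$ is a convex combination of prices with gap at most $\varepsilon$ against $\mathbf p_{-i}$. By quasi-concavity, $h$ is accurate. ∎

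## C Proofs of Lemmas 5.1 and 5.2

**Proof of Lemma 5.1.** Use the notation of Appendix A, with $p=p_i$ and $g=r^*-r(p)>\varepsilon$. Then $q^*\ge r^*>\varepsilon$.

Suppose first that $r(p)\le r^*/4$. The first family in the definition of $Q_i(p)$ contains a price $q\in[q^*/2,q^*]$. Demand is nonincreasing, so $r(q)\ge r^*/2$. Thus $r(q)-r(p)\ge r^*/4\ge g/4$.

Now suppose that $r(p)>r^*/4$, so $p>\varepsilon/4$. The distance $D=|1/q^*-1/p|$ satisfies
$$\varepsilon/(1+L)\le|q^*-p|\le D\le4/\varepsilon.$$
There is therefore an integer $k$ with $|k|\le J$ and $D/2<2^k\le D$. It gives a trial price $q$ whose reciprocal lies between $1/p$ and $1/q^*$, at least halfway to $1/q^*$. Proposition 3.4 yields $1/r(q)\le\frac12(1/r(p)+1/r^*)$. Consequently
$$r(q)-r(p)\ge\frac{r(p)\,g}{r^*+r(p)}\ge\frac g5.\qquad∎$$

**Proof of Lemma 5.2.** Only $j\ne i$ needs proof. Put $a=\sqrt{\Delta/\mu}$. By Proposition 3.4, both $q$ and $p_i$ are within $a$ of the best response of seller $i$. Hence $|q-p_i|\le2a$, and Lipschitz continuity gives the first bound.

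For the second, let $q_j^*$ be the best response to $\mathbf p_{-j}$, so that $|p_j-q_j^*|\le a$. For any $t\in\mathcal P_j$, the bound on the mixed derivative gives
$$\begin{aligned}\operatorname{rev}_j(t\mid\mathbf p'_{-j})-\operatorname{rev}_j(p_j\mid\mathbf p'_{-j})&\le\operatorname{rev}_j(t\mid\mathbf p_{-j})-\operatorname{rev}_j(p_j\mid\mathbf p_{-j})+2aB|t-p_j|\\&\le\Delta-\mu(t-q_j^*)^2+2aB\big(|t-q_j^*|+a\big).\end{aligned}$$
Maximizing over $|t-q_j^*|$ gives at most $(1+B/\mu)^2\Delta$. ∎

## D Proofs of Theorem 5.3 and Corollary 5.4

Gaps are nonnegative, so we may let the algorithm run beyond period $T$.

**Number of proposals.** Since $p_i$ is a median, every move in Step 2(b) removes at least half of $\mathcal H_i$. Step 1 is run only while all lists are nonempty. It is therefore run at most $K$ times.

It follows that there are at most $KN\bar\ell(5J+4)$ blocks, and Step 3 is reached within $O(KNJ\Lambda\varepsilon^{-2})$ periods.

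**Concentration.** Given the history at the start of a block at level $\ell$, its average revenue is within $\Delta_\ell/2$ of its mean, except with probability $2e^{-\Lambda}$. With probability at least $1-\alpha$, this holds for all blocks. We work on that event. Each $d_i(q)$ is then within $\Delta_\ell$ of the true gain from $q$.

**Accurate maps survive.** Suppose seller $i$ moves up to $q$. Its true gain exceeds $\Delta_\ell\ge\varepsilon$. By quasi-concavity, no price below $p_i$ earns more than $p_i$. Every price at or below $p_i$ thus has gap greater than $\varepsilon$, so no accurate map is deleted. Downward moves are symmetric. In particular, no list becomes empty.

**Passing a level.** A trial price with positive true gain is never deactivated. Suppose nobody moves at level $\ell$. Then every active price has true gain at most $3\Delta_\ell$. By Lemma 5.1, $\mathbf p$ is a $15\Delta_\ell$-NE. Taking $\ell=\bar\ell$ proves part 1.

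A trial price that remains active has true gain at least $-2\Delta_\ell$. Its own gap is therefore at most $17\Delta_\ell$.

**Regret.** Every vector posted in Step 2(a) at level $\ell$ now satisfies the two gap conditions of Lemma 5.2 with $\Delta=34\Delta_\ell$. For $\ell=1$, this holds because all gaps are at most $1$. Each such period costs every seller at most $C\Delta_\ell^\kappa$, where the case $\kappa=0$ is trivial. The regret before commitment is at most
$$K\sum_{\ell=1}^{\bar\ell}\Big(1+CN(5J+4)\,n_\ell\,\Delta_\ell^\kappa\Big)\le CKNJ\Lambda\,\varepsilon^{\kappa-2}.$$
Commitment adds at most $15\varepsilon T$, and the failure event adds at most $\alpha T$. This proves part 2.

**The corollary.** The first lists of Lemma 4.1 have $K=\widetilde O(1/\varepsilon)$. The duration is then $\widetilde O(\varepsilon^{-3})$ and the regret is $\widetilde O(\varepsilon^{\kappa-3}+\varepsilon T)$, which gives the three rates.

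The alternative lists have $K=\widetilde O(N^3\varepsilon^{-2})$. For $\kappa=1$ the regret is $\widetilde O(N^4\varepsilon^{-3}+\varepsilon T)$, and we take $\varepsilon\asymp NT^{-1/4}$. If $NT^{-1/4}\ge1/2$, the claim follows from $\operatorname{Reg}_i(T)\le T$. ∎

## E Markets with Prescribed Marginal Revenues

The first lemma is a local, two-product form of the Williams–Daly–Zachary theorem (see McFadden, 1981).

**Lemma E.1.** *Let $U$ be smooth on $[\underline p,1]^2$, with $\underline p>0$, and put $G=\partial_1U+\partial_2U$. Suppose that*
$$\partial_1U,\ \partial_2U,\ \partial_1\partial_2U\le0,\qquad \partial_1G,\ \partial_2G,\ \partial_1\partial_2G\ge0.$$
*Then a population of unit-demand consumers of mass $-G(\underline p,\underline p)$ has demands $-\partial_1U$ and $-\partial_2U$ on this square.*

*Proof.* Put $f=\partial_1\partial_2G$ and $k=-\partial_1\partial_2U$, so that $(\partial_1+\partial_2)k=-f$. For $|d|\le1-\underline p$, let $e(d)$ be the point on the top or right edge of the square with $p_1-p_2=d$. Take three groups of consumers.

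1. The first group has values $(v_1,v_2)$ with density $f$ on the square.
2. The second group wants only one product and values the other at $-1$. For product 1, the value $v_1$ has density $\partial_1G(v_1,\underline p)$ on $[\underline p,1]$, and an atom at $2$ of mass $-\partial_1U(1,\underline p)$. Product 2 is treated symmetrically.
3. The third group has values $(3+d,3)$, where $d$ has density $k(e(d))$.

Let $D_1$ be the resulting demand for product 1. Direct differentiation gives
$$\partial_2D_1(\mathbf p)=\int_0^{1-\max(p_1,p_2)}f(p_1+t,p_2+t)\,dt+k(e(p_1-p_2))=k(\mathbf p),$$
$$(\partial_1+\partial_2)D_1(\mathbf p)=-\int_{\underline p}^{p_2}f(p_1,v)\,dv-\partial_1G(p_1,\underline p)=-\partial_1G(\mathbf p).$$
These are also the derivatives of $-\partial_1U$. At $(1,\underline p)$ only the atom buys product 1, so the two functions agree there, and hence everywhere. Product 2 is symmetric. At $(\underline p,\underline p)$ almost every consumer buys, which gives the total mass. ∎

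Call $W:[-1,1]^N\to\mathbb R$ *$(C_0,D)$-admissible* if $W(u)=\sum_{\{i,j\}\in\mathcal L}W^{ij}(u_i,u_j)$ for a set of pairs $\mathcal L$, and:

- each index belongs to at least one and at most $D$ pairs;
- each $W^{ij}$ is smooth, with derivatives of order at most three bounded by $C_0$;
- $(\partial_i+\partial_j)\partial_i\partial_jW^{ij}\ge\frac12$ for each pair, and $\partial_i^3W\ge\frac12$ for each $i$.

Given closed intervals $I_i\subset[-1,1]$, define for $u\in\prod_iI_i$
$$\operatorname{res}(u)=\max_i\big|u_i-\Pi_{I_i}\big(u_i-\partial_i^2W(u)\big)\big|.$$

**Lemma E.2.** *Given $C_0,D,s$, there are constants $\eta,\theta,c,C>0$ with the following property. Put $K_0=2C_0$ and $p_i=e^{\eta(u_i-1)}$. For every $(C_0,D)$-admissible $W$, the functions*
$$\lambda_i(\mathbf p)=\frac{\theta}{Np_i}\Big(\sum_{j:\{i,j\}\in\mathcal L}K_0(3+\eta u_j)-\eta\,\partial_iW(u)\Big)\tag{1}$$
*are the demands of a unit-demand market on $[e^{-2\eta},1]^N$. Moreover:*

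1. *We have $\lambda_i\ge c/N$ and $\sum_i\lambda_i\le1/2$. The first and second derivatives of $\lambda_i$ are bounded by $C/N$.*
2. *Each $\lambda_i$ is concave and $s$-concave in $p_i$.*
3. *If each $\mathcal P_i$ is the image of $I_i$, every $\varepsilon$-NE satisfies $\operatorname{res}(u)\le C\sqrt{N\varepsilon}$.*

*Proof.* For each pair, define
$$U^{ij}(p_i,p_j)=\eta^2\big(W^{ij}(u_i,u_j)-K_0u_iu_j\big)-3K_0(\log p_i+\log p_j).$$
Below, $U^{ij}$ is differentiated in $\mathbf p$ and $W^{ij}$ in $u$. Since $\partial_{p_i}=(\eta p_i)^{-1}\partial_{u_i}$ and $p_i=1+O(\eta)$,
$$\begin{aligned}\partial_iU^{ij}&=-3K_0+O(\eta),\\ \partial_i^2U^{ij}&=3K_0+\partial_i^2W^{ij}+O(\eta),\\ \partial_i\partial_jU^{ij}&=-K_0+\partial_i\partial_jW^{ij}+O(\eta).\end{aligned}$$
Each third derivative of $U^{ij}$ equals $\eta^{-1}$ times the corresponding derivative of $W^{ij}$, plus $O(1)$. All error constants depend only on $C_0$.

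For small $\eta$, Lemma E.1 therefore applies to $U^{ij}$ and gives a population of mass at most $7K_0$. Give these consumers value $-1$ for all other products. Scale each population by $\theta/N$, where $\theta=1/(7K_0D)$. There are at most $ND/2$ pairs, so the total mass is at most $1/2$. Assign the remaining mass to consumers who buy nothing.

The resulting demand is $(\theta/N)\tilde\lambda_i$, with $\tilde\lambda_i=-\sum_j\partial_iU^{ij}$. This is (1), and part 1 follows. For small $\eta$, the own-price derivatives satisfy
$$\tilde\lambda_i\ge K_0,\qquad|\tilde\lambda_i'|\le4K_0D,\qquad\tilde\lambda_i''\le-1/(4\eta).$$
After decreasing $\eta$ further, $\tilde\lambda_i\tilde\lambda_i''+(s-1)(\tilde\lambda_i')^2\le0$. This is the differential criterion for $s$-concavity, and it proves part 2.

Finally, (1) gives the exact identity
$$\partial_{u_i}\operatorname{rev}_i=-(\theta\eta/N)\,\partial_i^2W.$$
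Thus revenue is $\theta\eta/(2N)$-strongly concave in $u_i$. At an $\varepsilon$-NE, $u_i$ is within $C\sqrt{N\varepsilon}$ of its best response. The function $t\mapsto t-\Pi_{I_i}(t-\partial_i^2W(t,u_{-i}))$ vanishes at the best response and is $(2+DC_0)$-Lipschitz. Part 3 follows. ∎

## F Proof of Theorem 5.5

Let $m$ be a large power of two. In Sections F.1–F.4, "bounded" means bounded by an absolute constant. In particular, the number of sellers will not depend on $m$.

### F.1 A Hard Search Problem

Let $(\mathcal V,E)$ be a directed graph with a distinguished vertex $v_0$. A string $x\in\{0,1\}^E$ selects a subgraph. Call $v$ a *solution* of $x$ if its pair (in-degree, out-degree) in this subgraph differs from $(0,1)$ when $v=v_0$, or from $(1,1)$ when $v\ne v_0$. Put
$$\operatorname{imb}_x(v)=\operatorname{out}(v)-\operatorname{in}(v)-\mathbf 1\{v=v_0\}.$$
Every vertex with nonzero imbalance is a solution. The following is the critical block sensitivity bound of Göös and Rubinstein (2018, Lemma 3), with its definition written out.

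**Lemma F.1.** *There is a bounded-degree graph with at most $m^2$ vertices that has the following property. Let $\operatorname{sel}$ assign to every $x$ one of its solutions. Then there is a string $x$ with exactly one solution, together with at least $m^2/\log^Cm$ disjoint sets $E_j\subset E$, such that*
$$\operatorname{sel}(x^j)\ne\operatorname{sel}(x)\quad\text{for all } j.$$
*Here $x^j$ is $x$ with the bits in $E_j$ flipped.*

### F.2 Routing the Graph Through a Lattice

An admissible $W$ is built from functions of two variables, so we must store the graph in two-dimensional arrays. A *table* is a bounded function $\mathbb Z^2\to\mathbb Z$, each entry of which depends on a fixed, bounded set of bits of $x$. For $z\in\mathbb R^3$, write $z_4=z_1+z_2+z_3$.

A *flow* assigns an integer $\varphi_d(z)$ to each lattice edge from $z$ to $z+e_d$. Its divergence is
$$\operatorname{div}\varphi(z)=\sum_{d=1}^3\big(\varphi_d(z)-\varphi_d(z-e_d)\big).$$

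**Lemma F.2.** *There are an integer $n\in[m,Cm\log m]$, a fixed injection $\iota:\mathcal V\to\{0,\dots,n-1\}^3$, and flows $\varphi^x$ supported inside this box, such that:*

1. *The quantity $\operatorname{div}\varphi^x(z)-\mathbf 1\{z=0\}$ equals $\operatorname{imb}_x(v)$ at $z=\iota(v)$, and is zero elsewhere.*
2. *Each $\varphi^x_d(z)$ is a sum of eleven products of two tables. Each table is read at two of $z_1,\dots,z_4$, and the choice of these coordinates does not depend on $m$ or $x$.*

*Proof.* Give the vertices distinct addresses in $\{0,\dots,m-1\}^2$, with $v_0$ at $(0,0)$. View an address as a string of $2\log_2m$ bits, and put $\iota(a)=(a_1,a_2,2m-a_1-a_2)$.

We use the rearrangeability of the Beneš (1964) network. It provides a fixed sequence of $4\log_2m-1$ bit positions with the following property. Every permutation of the addresses is the last of a sequence of permutations $\pi_0=\mathrm{id},\pi_1,\dots$, where $\pi_k(a)$ and $\pi_{k-1}(a)$ differ at most in the $k$-th listed position.

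Split $E$ into boundedly many sets in which no two edges share a tail or a head, and extend each set to a permutation. Every edge then receives a walk $a^0,a^1,\dots$ from its tail to its head. Give it also the constant walk at its head. At each step, boundedly many of these walks occupy any one address.

Turn each walk into a lattice path starting at $\iota(a^0)$. Suppose the $k$-th listed bit has weight $\nu$ in coordinate $b\in\{1,2\}$. Stage $k$ of the path consists of five straight legs:

- The first two have length $\nu$. Of these, the first $1+(a_b^k-a_b^{k-1})/\nu\in\{0,1,2\}$ go along $e_b$, and the rest go along $e_3$.
- The last three have length $3m$ and go along $e_1,e_2,e_3$.

Stage $k$ ends at $o_k+\iota(a^k)$, where $o_0=0$ and
$$o_k=o_{k-1}+\nu(e_b+e_3)+3m(1,1,1).$$
All paths lie in a box of side $O(m\log m)$.

Start with the unit flow along the straight path from $0$ to $\iota(v_0)$. For each edge with $x_e=1$, add the path of its walk and subtract the path of its constant walk. Call the result $\varphi^x$. The two paths of an edge end at the same point. Their difference has divergence $+1$ at the image of the tail and $-1$ at the image of the head, which proves part 1.

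For part 2, observe that during stage $k$, coordinate $d$ lies in
$$Z_{k,d}=[o_{k-1,d},\ o_{k,d}+2m].$$
For fixed $d$, these intervals are disjoint as $k$ runs through one parity. Also, the starting points of the unit edges on leg $j$ of stage $k$ fill an interval $Y_{k,j}$ of values of $z_4$. This interval is the same for every walk.

Fix a direction $d$, another coordinate $d'\in\{1,2,3\}$, a leg number $j$ and a parity. Let $A(z_{-d})$ be the signed count of selected paths whose $j$-th leg, in a stage of this parity, lies on the line $z+\mathbb Re_d$. Define
$$A'(z_{d'},z_4)=\mathbf 1\{z_{d'}\in Z_{k,d'}\text{ and }z_4\in Y_{k,j}\text{ for some }k\text{ of this parity}\}.$$
The line determines $k$, so these legs contribute exactly $AA'$ to $\varphi_d^x(z)$.

The line and $Y_{k,j}$ determine the start of the leg, and hence determine $a^{k-1}$ up to three choices. Thus $A$ involves boundedly many edges and is a table. Five legs and two parities give ten products. The initial path contributes $\mathbf 1\{z_1=z_2=0\}\,\mathbf 1\{0\le z_3<2m\}$ when $d=3$, and zero otherwise. ∎

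### F.3 From the Flow to a Fixed-Point Problem

Let $\Omega=[0,n]^3$.

**Lemma F.3.** *There are an integer $k_0$, a constant $c_0>0$, a continuous map $\Psi:\mathbb R^{k_0}\to\mathbb R^3$ and indices $d_j,d_j'\in\{1,\dots,4\}$, all independent of $m$ and $x$, with the following property. For each $m$ and $x$, there are smooth functions $w_1,\dots,w_{k_0}$ on $\mathbb R^2$ such that:*

1. *The derivatives of $w_j$ of order at most three are bounded. Near each point, $w_j$ depends on a fixed, bounded set of bits of $x$.*
2. *Put $\sigma_j(\xi)=\partial_1^2w_j(\xi_{d_j},\xi_{d_j'})$ and $F(\xi)=\Psi(\sigma(\xi))$. If $\xi\in\Omega$ and*
$$\|\xi-\Pi_\Omega(\xi+F(\xi))\|_\infty\le c_0,\tag{2}$$
*then $\lfloor\xi\rfloor=\iota(v)$ for a solution $v$ of $x$.*

*Proof.* We first construct $F$ on $[0,\infty)^3$, and then put it in the stated form.

**Construction.** Let $F^0_d(\xi)=\max(1-2\xi_d,-1)$. Its only zero is the center of the corner cube $[0,1]^3$. As a map into $\mathbb R^3\setminus\{0\}$, it has degree $-1$ on the boundary of that cube. It has degree $0$ on the boundary of every other unit cube $z+[0,1]^3$.

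Set $F=F^0$ on the edges of all unit cubes and on the coordinate planes. Consider the face between the cubes $z$ and $z+e_d$, and let $q=\varphi_d^x(z)$. If $q=0$, keep $F^0$ there. Otherwise use a continuous nonvanishing map that agrees with $F^0$ on the rim and raises the boundary degree of cube $z$ by $q$. Such a map exists because $\pi_2(\mathbb R^3\setminus\{0\})=\mathbb Z$. It lowers the boundary degree of cube $z+e_d$ by $q$.

The boundary degree of cube $z$ is now $\operatorname{div}\varphi^x(z)-\mathbf 1\{z=0\}$. If it is zero, Hopf's degree theorem gives a continuous nonvanishing extension to the cube. Otherwise take any continuous extension.

Make these choices once for each local configuration, up to translation. A face is classified by $d$, $q$ and which of the other two coordinates of $z$ vanish. A cube is classified by its *type*: the flows through its six faces and which coordinates of $z$ vanish. The flows are bounded, so there is a fixed finite set of types. Hence, for an absolute $c_0>0$:

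- $\|F\|_\infty>c_0$ on all faces and on all cubes of degree zero;
- on $\Omega$, $F_d>0$ when $\xi_d\le c_0$, and $F_d<0$ when $\xi_d\ge n-c_0$.

The second property holds by uniform continuity, since $F_d=1$ at $\xi_d=0$ and $F_d=-1$ at $\xi_d=n$.

Suppose (2) holds. If $\xi_d+F_d(\xi)<0$, then $\xi_d\le c_0$ and $F_d(\xi)<0$, which is impossible. The case $\xi_d+F_d(\xi)>n$ is excluded in the same way. Thus $\|F(\xi)\|_\infty\le c_0$, so $\xi$ is interior to a cube of nonzero degree. Lemma F.2 identifies this cube with a solution.

**Representation.** Let $z\ge0$ be a lattice point. By Lemma F.2, the types of the cubes touching $z$ are determined by a fixed finite list $t(z)$ of table values. The list consists of shifted copies of the tables of that lemma, together with the numbers $\Pi_{[0,2]}(z_d)$. Therefore
$$F(\xi)=\Phi(\xi-z,t(z))\quad\text{whenever }\xi\ge0,\ \|\xi-z\|_\infty\le1,$$
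where $\Phi$ does not depend on $m$ or $x$. It is continuous on a finite union of compact sets, so Tietze's theorem extends it continuously to all real arguments.

Fix a smooth function $\chi$ that equals $1$ on $[-3,3]$ and has compact support in $(-3.5,3.5)$. Take a residue $\rho\in\{0,\dots,6\}^3$ and a table $A$ from the list, read at coordinates $(d,d')$. Define
$$w(a,b)=\sum_{(a',b')\equiv(\rho_d,\rho_{d'})\ (\mathrm{mod}\ 7)}A(a',b')\,\chi(a-a')\,\chi(b-b')\,\frac{(a-a')^2}{2}.$$
The summands have disjoint supports, so $w$ satisfies part 1. If $z\equiv\rho\pmod 7$ and $\|\xi-z\|_\infty<1$, then
$$\partial_1^2w(\xi_d,\xi_{d'})=A(z_d,z_{d'}).$$
Let $\sigma^\rho(\xi)$ collect these second derivatives as $A$ runs through the list.

The translates of $\operatorname{hat}(\xi)=\prod_{d=1}^3(1-|\xi_d|)_+$ form a partition of unity. Hence
$$F(\xi)=\sum_\rho\ \sum_{z\equiv\rho}\operatorname{hat}(\xi-z)\,\Phi\big(\xi-z,\sigma^\rho(\xi)\big).$$
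Regard the $\sigma^\rho$ as free variables. The right side is then continuous, and $7$-periodic in each coordinate of $\xi$. It is therefore a continuous function of the $\sigma^\rho$ and the six numbers $\cos(2\pi\xi_d/7)$, $\sin(2\pi\xi_d/7)$. These six numbers are also second derivatives of functions satisfying part 1. A further Tietze extension gives $\Psi$. ∎

### F.4 From the Fixed-Point Problem to a Market

Put $\delta=1/(4n)$.

**Lemma F.4.** *There are absolute constants $N_0,C_0,\zeta$, fixed intervals $I_i$, and $(C_0,N_0)$-admissible functions $W^x$ of $N_0$ variables with a common set of pairs, such that:*

1. *For each $u$, the gradient $\nabla W^x(u)$ depends on a fixed, bounded set of bits of $x$. It varies by at most $C\delta^2$ as $x$ varies.*
2. *If $\operatorname{res}(u)\le\zeta\delta$, then $\lfloor(u_1,u_2,u_3)/\delta\rfloor=\iota(v)$ for a solution $v$ of $x$.*

*Proof.* The vectors $\sigma(\xi)$ lie in a fixed compact cube. Linear combinations of positive parts of affine functions are dense in the continuous functions on that cube (Leshno et al., 1993). So we can approximate $\Psi$ there, within $c_0/2$, by
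$$\widehat\Psi(\sigma)=\sum_l\omega_l\,\big(\beta_l(\sigma)\big)_+,$$
with finitely many vectors $\omega_l\in\mathbb R^3$ and affine functions $\beta_l$.

**Variables and targets.** Let $\gamma>0$ be a small constant. Introduce the *primary* variables listed below, all of which are coordinates of $u$. We write
$$\xi=(u_1,u_2,u_3)/\delta\in\Omega,\qquad \widehat\sigma_j=\frac{\delta\xi_{d_j}-a_j}{\gamma\delta}.$$

| Variable | Interval | Initial target |
|---|---|---|
| $u_d$, $d=1,2,3$ | $[0,1/4]$ | $u_d+\sum_l\omega_{l,d}\,g_l$ |
| $a_j$, $j\le k_0$ | $[-1,1]$ | $\delta\xi_{d_j}$ |
| $b_j$, $j\le k_0$ | $[-1,1]$ | $\delta\xi_{d_j'}$ |
| $g_l$ | $[0,1]$ | $\delta\beta_l(\widehat\sigma)$ |

Each target is affine in the primary variables. Its slopes do not depend on $\delta$, and its constant term is $O(\delta)$.

Admissibility requires slopes of one sign. To arrange this, give each primary variable $u_i$ a *mirror* $u_{i'}\in[-1,1]$ with target $\tau_{i'}=-u_i$. Choose $D_0$ larger by at least $1$ than all absolute values of slopes. For primary $i$, let $\tau_i$ be its initial target minus
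$$D_0\sum_{j\ne i\text{ primary}}(u_j+u_{j'})+\mathbf 1\{i\le3\}(u_i+u_{i'}).$$
Every target now has the form $\tau_i=\tau_i^0-\sum_{j\ne i}A_{ij}u_j$, where each $A_{ij}$ is either zero or at least $1$. Let $N_0$ be the total number of variables, and define
$$W^x(u)=\sum_i\Big(\frac{u_i^3}{6}-\frac{u_i^2}{2}\,\tau_i(u_{-i})\Big)+\gamma\delta^3\sum_{j=1}^{k_0}w_j(a_j/\delta,\,b_j/\delta).\tag{3}$$

**Admissibility and part 1.** Let $\mathcal L$ consist of the pairs with $A_{ij}+A_{ji}>0$. It contains every pair of primary variables, and every variable together with its mirror. Assign each two-variable term of (3) to its pair, and each one-variable term to any pair containing that variable.

All derivatives of order at most three are bounded once $\gamma$ is fixed. Moreover,
$$(\partial_i+\partial_j)\partial_i\partial_jW^{ij}=A_{ij}+A_{ji}+O(\gamma),\qquad\partial_i^3W^x=1+O(\gamma).$$
Thus $W^x$ is admissible for small $\gamma$. Only the last sum in (3) depends on $x$, so part 1 follows from Lemma F.3.

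**Part 2.** Since the targets are affine, $u_i-\partial_i^2W^x=\tau_i$ for all variables except the $a_j$ and $b_j$. For these, one subtracts $\gamma\delta\,\partial_1^2w_j$ and $\gamma\delta\,\partial_2^2w_j$ respectively, evaluated at $(a_j,b_j)/\delta$.

Suppose $\operatorname{res}(u)\le\zeta\delta$. Write $O_\gamma$ for bounds whose constant may depend on $\gamma$. The mirror equations give $|u_i+u_{i'}|\le\zeta\delta$. Each primary $\tau_i$ is therefore within $O_\gamma(\zeta\delta)$ of its initial target.

Since $|\delta\xi_d|\le3/4$ for $d\le4$, the projections for $a_j$ and $b_j$ are inactive when $m$ is large. Hence
$$a_j/\delta=\xi_{d_j}-\gamma\,\partial_1^2w_j(a_j/\delta,b_j/\delta)+O_\gamma(\zeta),\qquad b_j/\delta=\xi_{d_j'}+O(\gamma)+O_\gamma(\zeta).$$
The third derivatives of $w_j$ are bounded, so
$$\widehat\sigma=\sigma(\xi)+O(\gamma)+O_\gamma(\zeta).$$
The upper bound on $g_l$ is inactive for large $m$, so $g_l/\delta=(\beta_l(\widehat\sigma))_++O_\gamma(\zeta)$. The equations for $u_1,u_2,u_3$ then give
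$$\xi=\Pi_\Omega\big(\xi+\widehat\Psi(\widehat\sigma)\big)+O_\gamma(\zeta).$$
Because $\widehat\Psi$ is Lipschitz, the left side of (2) is at most $c_0/2+O(\gamma)+O_\gamma(\zeta)$. Choose $\gamma$ and then $\zeta$ to make this at most $c_0$, and apply Lemma F.3. ∎

### F.5 The Information Bound

Constants may now depend on $N$ and $s$. If $N>N_0$, add variables with interval $[-1,1]$ and target $-u_1$ to (3). They do not alter the equations of the other variables.

Lemma E.2 turns each $W^x$ into a market. These markets share a price box and belong to $\mathcal C$, for constants $L,r_0,B$ independent of $m$ and $x$. From a price vector, compute $u$ and put
$$\widehat v=\iota^{-1}\big(\lfloor(u_1,u_2,u_3)/\delta\rfloor\big)$$
when this is defined. This rule does not depend on $x$. By Lemmas E.2 and F.4, it maps every $\varepsilon$-NE to a solution of $x$, provided that
$$\varepsilon\le c/(m\log m)^2.\tag{4}$$

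Suppose (4) holds and a procedure using $T$ periods returns an $\varepsilon$-NE with probability at least $9/10$ in each market. Let $\mathbb P_x$ be the law of its history and output in market $x$. Define $\operatorname{sel}(x)$ to be a solution $v$ of $x$ maximizing $\mathbb P_x(\widehat v=v)$. Take $x$ and the sets $E_j$ from Lemma F.1, and let $v$ be the unique solution of $x$. Then $\mathbb P_x(\widehat v=v)\ge9/10$.

If $v$ is not a solution of $x^j$, then $\mathbb P_{x^j}(\widehat v=v)\le1/10$. If it is a solution, it is no more likely than the different vertex $\operatorname{sel}(x^j)$, so this probability is at most $1/2$. In both cases, Pinsker's inequality gives
$$\mathrm{KL}(\mathbb P_x\,\|\,\mathbb P_{x^j})\ge2(0.4)^2.$$

Now fix a price vector. All $N+1$ choice probabilities are bounded below. By (1) and Lemma F.4, they differ between $x$ and $x^j$ by at most $C\delta^2$. The one-period divergence is at most the $\chi^2$-divergence, and hence at most $C\delta^4$.

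This divergence is zero unless $E_j$ contains one of the boundedly many bits that matter at this price vector. The sets $E_j$ are disjoint, so only boundedly many $j$ contribute. The chain rule for relative entropy gives
$$\frac{c\,m^2}{\log^Cm}\le\sum_j\mathrm{KL}(\mathbb P_x\,\|\,\mathbb P_{x^j})\le CT\delta^4\le CTm^{-4}.$$
Thus $T\ge m^6/\log^Cm$. Taking the largest power of two $m$ that satisfies (4) proves part 1.

For part 2, suppose $\max_i\operatorname{Reg}_i(T)\le\varepsilon T/(10N)$ throughout $\mathcal C$. By Markov's inequality, the prices of a uniformly random period form an $\varepsilon$-NE with probability at least $9/10$. This contradicts part 1 when $\varepsilon=T^{-1/3}/\log^{C'}T$ and $C'$ is large enough. ∎

## G Proof of Proposition 5.6

The problem Pure-Circuit asks for an assignment of values in $\{0,1,\bot\}$ to nodes, each of which is the output of exactly one gate. A NOT or NOR gate must output $1$ if all its inputs are $0$, and must output $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must be a bit, and both must equal the input if the input is a bit. The problem is PPAD-hard even when every node has degree at most three (Deligkas et al., 2022, Corollary 2.3).

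Give each node a variable in $[0,1]$. Read it as $0$ on $[0,0.1]$, as $1$ on $[0.9,1]$, and as $\bot$ otherwise. Assign targets as follows.

- The output of a NOT or NOR gate has target $3-10\cdot(\text{sum of its inputs})$.
- For a PURIFY gate with input $u$, add two variables with targets $3-10u$ and $8-10u$. Connect each to one of the outputs through a NOT gate.

Suppose every variable is within $0.1$ of the projection of its target onto $[0,1]$. Then the NOT and NOR gates are satisfied. The two PURIFY targets lie in $(0,1)$ only on the disjoint ranges $(0.2,0.3)$ and $(0.7,0.8)$ of $u$, so at least one output is a bit. If $u$ is read as a bit, both added variables are read as its negation, and both outputs agree with $u$.

The first sum in (3), formed from these targets, is admissible with absolute constants. Apply Lemma E.2 with $s=1$. It gives a market with the closed-form demands (1), in which every $(c/N)$-NE has $\operatorname{res}(u)\le0.1$ for a small absolute $c$. Such a price vector solves the Pure-Circuit instance. ∎
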